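# Learning Smallest Formulas in Finite Variable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k$, one can decide in polynomial time whether positive and negative finite structures are separable in $k$-variable first-order logic. We determine the cost of asking for a *small* separator, when formulas are measured as syntax trees and no grammar is imposed. For every $k\ge2$, over a fixed signature of arity $k$, deciding whether there is a separator of size at most $s$, with $s$ in binary, is PSPACE-complete. This holds for one positive and one negative structure that are known to be separable. It is PSPACE-hard even to distinguish size $s$ from size $2^{(\log s)^d}$, for any fixed $d$. For $s$ in unary, it is NP-hard to distinguish size $s$ from size $2^{s^{1-\varepsilon}}$, so there is no polynomial-time proper PAC learner unless NP = RP. The same results hold for multi-modal logic when the modalities are part of the input. All lower bounds follow from one theorem: up to polynomial factors and an exponential cutoff, the running time of any space-bounded nondeterministic computation is the size of a smallest separator.

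## 1 Introduction

A formula learned from examples is most useful when it is short. Short formulas can be read, and they tend to generalize [3]. A central task in exact learning is therefore to find a *small* sentence that is true on the positive examples and false on the negative ones.

Krogmeier and Madhusudan [17] studied this task for $\mathsf{FO}(k)$, first-order logic with $k$ reusable variables. When a grammar restricts the admissible formulas, they showed that the existence of a separator is decidable in EXPTIME, and EXPTIME-hard for $k>4$. Following Vianu, they also observed that without a grammar it suffices to compare $k$-variable types, which takes polynomial time. But types give enormous separators, whereas their exponential-time automata find smallest ones.

This raises the question of whether the difficulty comes from the grammar or from the demand for a small formula. The earlier hardness results that we know for smallest modal separators give NP-hardness [11, 20]. They leave room for an efficient algorithm whose output is polynomially close to the optimum. We show that the demand for smallness alone makes the problem PSPACE-complete, and that no such approximation exists unless P = NP.

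*Separator Size as Running Time.* Our main result is a simulation theorem (Theorem 2). Take a nondeterministic machine, an input that bounds its space, and a number $N$ in unary. Let $T$ be the length of a shortest accepting run, with $T=\infty$ if there is none. In polynomial time we build two $\mathsf{FO}(k)$-separable structures whose smallest separator has size between
$$\min(T,2^N)\qquad\text{and}\qquad T\cdot\mathrm{poly}.$$

*Complexity and Learning.* Suitable machines give PSPACE-hardness and the two approximation gaps in the abstract. Unless P = NP, no algorithm can write down *any* separator in time polynomial in the input and the size of the smallest one. We also show that the size-bounded problem lies in PSPACE, even with a grammar, and that a grammar can be compiled into the examples.

*Technique.* The difficulty is to control all formulas, with no grammar to exclude unintended ones. We build structures in which a quantified formula holds just one set of hidden states. Following a branch of the syntax tree then amounts to playing a token game. The game simulates the machine faithfully, although a formula can restart parts of the computation and send information backward. Getting around the game forces the syntax tree to branch, and $N$ games in series force $2^N$ quantifiers.

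*Scope.* The lower bounds concern formulas written as trees, with the same $k$ variables for the learner and the target. They use relations of arity $k$. If subformulas may be shared, separable samples always have separators of polynomial size.

## 2 Examples

Two informal examples show how the construction works.

### 2.1 Example 1: Passing a Set

Let $C,D$ be sets of elements, which we call cells. Take nonempty $Y\subsetneq C$ and $X\subsetneq D$, and put
$$E=(C\times D)\setminus(Y\times X).$$
Suppose $\theta$ defines a nonempty subset $S$ of $D$. On $C$, the formula $\neg\exists y\,(E(x,y)\wedge\theta(y))$ defines $Y$ if $S\subseteq X$, and defines $\varnothing$ otherwise. So a formula that has isolated part of $X$ can go on to define $Y$ at constant cost.

The link also works from $Y$ back to $X$, and the proof must allow for this. We will use a generic subrelation of $E$, so that non-edges reveal nothing.

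### 2.2 Example 2: A Collision

Suppose two links enter $C$, from $X_1$ to $Y_1$ and from $X_2$ to $Y_2$. If $X_1$ and $X_2$ lie in different cells, one formula can hold both, and one more quantifier defines $Y_1\cap Y_2$.

If they are disjoint subsets of the same cell, no nonempty set lies in both. The evident definition of $Y_1\cap Y_2$ now uses two subformulas, and $N$ such collisions in series double the size $N$ times. Beside each collision we place a bypass. A single subformula can take it exactly when the machine accepts.

## 3 Background

### 3.1 Logic

Signatures are finite and relational, and structures are finite. The logic $\mathsf{FO}(k)$ has variables $x_1,\dots,x_k$, equality, and $\neg,\wedge,\vee,\exists,\forall$. The *size* of a formula is the number of nodes in its syntax tree, with atoms as leaves.

A *separator* for sets of structures $\mathit{Pos},\mathit{Neg}$ is a sentence that is true throughout $\mathit{Pos}$ and false throughout $\mathit{Neg}$. We write $\mathrm{sep}_k$ for the least size of an $\mathsf{FO}(k)$ separator.

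Fix $k$. The partition of the sample's $k$-tuples into types of bounded quantifier depth stabilizes after polynomially many rounds. Each round multiplies the size of the defining formulas by a polynomial [19, Chapter 11]. Hence $\mathrm{sep}_k$, when finite, has polynomially many bits.

### 3.2 Rank

A formula is *quantified* if its root is a quantifier. Its *children* are the occurrences of its maximal quantified proper subformulas. Thus its body is a Boolean combination of atoms and children.

A quantified formula without children has *rank* 1. Otherwise let $r$ be the largest rank of a child. The formula has rank $r$ if exactly one child has rank $r$, and rank $r+1$ otherwise. This is the Strahler number [6] of the tree of quantifiers. A formula of rank $r$ contains at least $2^{r-1}$ quantifiers.

### 3.3 Machines

A *machine* is a nondeterministic one-tape Turing machine whose head starts on the first input position and moves at every step. A run fails if the head leaves the input. It accepts by making an accepting transition on the first position. Let $T_M(w)$ be the least length of an accepting run on $w$, or $\infty$ if there is none.

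After polynomial padding of the input, machines simulate any nondeterministic polynomial-space algorithm with polynomial overhead per step.

## 4 The Smallest Separator Problem

> **Problem 1: $\mathsf{FO}(k)$ smallest separator.**
> *Input:* finite sets $\mathit{Pos},\mathit{Neg}$ of structures, and a number $s$ in binary.
> *Question:* is there an $\mathsf{FO}(k)$ separator of size at most $s$?

In the variant with a grammar, the separator must also belong to a given regular tree grammar, as in [17]. The table summarizes the results for fixed $k\ge2$ and suitable fixed signatures.

| Question | Complexity | Source |
|---|---|---|
| Is there a separator? | in P | [12, 17] |
| Is there one in a given grammar? | EXPTIME-complete for $k>4$ | [17] |
| Is there one of size at most $s$, with or without a grammar? | PSPACE-complete | Theorems 1, 6 |
| Is $\mathrm{sep}_k\le s$ or $\mathrm{sep}_k>2^{(\log s)^d}$? | PSPACE-hard | Theorem 6 |
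| Is $\mathrm{sep}_k\le s$ or $\mathrm{sep}_k>2^{s^{1-\varepsilon}}$, for unary $s$? | NP-hard | Theorem 6 |

## 5 Solving the Problem in Polynomial Space

A separator may be too large to store, so we evaluate it while guessing it.

The *value* of a formula consists of its free variables and its satisfying assignments in each input structure. If there is a grammar, normalized to one symbol per production, the value also includes a nonterminal that generates the formula. Values have polynomial size.

The procedure keeps a stack of values. Each step pushes the value of an atom, or applies a connective or quantifier to the top entries, taken in either order. It accepts if, within $s$ steps, the stack consists of the value of an admissible separator.

Evaluating the larger argument of each binary connective first keeps the stack height at most $1+\log_2 s$. So the procedure needs nondeterministic time $s\cdot\mathrm{poly}$ and polynomial space. Savitch's theorem, together with binary search and §3.1, gives the following.

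**Theorem 1.** *For fixed $k$, Problem 1 is in PSPACE, with or without a grammar. Without a grammar, $\mathrm{sep}_k$ is computable in polynomial space.*

## 6 Lower Bounds

**Theorem 2 (Simulation).** *Fix $k\ge2$ and a machine $M$. There are a signature $\tau$ of arity $k$, a constant $c$, and a polynomial-time algorithm with the following property. Given a word $w$ of length $n\ge2$ and $N\ge1$ in unary, it outputs $\tau$-structures $A,B$ such that, for $T=T_M(w)$:*

1. *$A$ and $B$ are separable in $\mathsf{FO}(k)$;*
2. *if $T$ is finite, then $\mathrm{sep}_k(A,B)\le c\,NnT\log(Nn)$;*
3. *every $\mathsf{FO}(k)$ separator has at least $\min(T,2^N)$ quantifiers.*

The proof occupies §§6.1–6.5. Constants may depend on $k$ and $M$.

### 6.1 Networks

A *network* is a finite directed graph without loops or parallel edges, whose nodes are partitioned into *cells*. Each node has a family of *premises*, each of which is a set of edges entering that node. A *selection* is a set of nodes with at most one node from each cell.

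A *play* is a sequence of selections $Z_1,Z_2,\dots$. It determines edge sets $P_0=\varnothing,P_1,\dots$ as follows. A node *fires* at time $t$ if it lies in $Z_t$ and one of its premises is contained in $P_{t-1}$. Then
$$P_t=\{e\in P_{t-1}: e\text{ has an endpoint in }Z_t\}\ \cup\ \{e: e\text{ leaves a node that fires at time }t\}.$$
Plays will bound what arbitrary formulas can do. An edge may survive at either endpoint because links work in both directions.

The intended formulas follow a stricter rule. A *clean run* starts with a designated node $\mathsf{in}$ selected and given a sign, $+$ or $-$. Each step takes a node $z$ and a nonempty premise of $z$ whose edges all start at selected nodes of the same sign. It selects $z$ with the opposite sign, displacing any selected node of the same cell.

**Lemma 3.** *From $w$ one can compute in polynomial time a network $\mathcal N$ with $O(n)$ cells, bounded cell size and bounded degree. It has nodes $\mathsf{in}$ and $\mathsf{out}$, each alone in its cell, and:*

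*(a) if $T$ is finite, a clean run of $O(nT)$ steps selects $\mathsf{out}$;*

*(b) if $\mathsf{out}$ fires at time $t$ of a play, then $T\le t$.*

### 6.2 Proof of Lemma 3

**The machine as an array.** View the tape as an array with positions $1,\dots,n$ and border symbols $\#$. At step $t$, the positions $i$ with $i+t$ even are updated, and the others keep their letters. A position holding $b$, between letters $l$ and $r$, receives any letter of a nonempty set $\delta(l,b,r)$.

Letters are tape symbols, tape symbols with a start mark, and transitions of $M$. A transition stands for the symbol it writes. The head *arrives* at a position if $b$ has the start mark, or $l$ is a right-moving transition, or $r$ is a left-moving transition. If exactly one head arrives and some transition applies, then $\delta(l,b,r)$ is the set of applicable transitions. Otherwise it contains just the tape symbol represented by $b$.

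Start from $w$ with its first letter marked. Since the head moves at every step, evolutions of the array correspond step for step to runs of $M$. So $T$ is the first step at which position 1 can receive an accepting transition.

**Nodes.** There is one *tape cell* for each position $i$. Its nodes carry a *stamp* $\sigma\in\{1,\dots,12\}$. The successor of $\sigma$ is $\sigma+1$, except that the successor of 12 is 7. Thus stamps count modulo 6, and the stamps $1,\dots,6$ never recur.

- If $i+\sigma$ is odd, the cell has *resting* nodes $(i,\sigma,a)$.
- If $i+\sigma$ is even, it has *active* nodes $(i,\sigma,l,a,r)$.

Here $a$ is the *letter* of the node, and $l,r$ *record* the neighbors' letters, with $\#$ at the borders. For $\sigma\le6$ we keep only the node whose entries agree with the initial array.

**Premises.** Let $\sigma'$ be the successor of $\sigma$.

- A resting node $(i,\sigma',a)$ has a premise for each active node of cell $i$ with stamp $\sigma$ and letter $a$. It consists of the edge from that node.
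- An active node $(i,\sigma',l,a,r)$ has a premise for each choice of stamp-$\sigma$ nodes in cells $i-1,i,i+1$ with letters $l,b,r$, where $a\in\delta(l,b,r)$ is required if $\sigma'\ge7$. It consists of the edges from these nodes. Cells $0$ and $n+1$ are omitted.

The node $\mathsf{in}$ has the empty premise. A path leads from $\mathsf{in}$ through the stamp-1 nodes of cells $1,\dots,n$. Between consecutive stamp-1 nodes it visits a relay node, which has a cell of its own. Each edge of the path is a premise of its target.

One further cell contains nodes $\mathsf a,\mathsf b,\mathsf c$. Their respective premises are
$$\{\mathsf{in}\to\mathsf a\},\qquad\{\mathsf{in}\to\mathsf b\},\qquad\{\mathsf a\to\mathsf c,\ \mathsf b\to\mathsf c\}.$$
This is the collision of Example 2.

Finally, $\mathsf{out}$ has a one-edge premise from $\mathsf c$, and one from each active node of cell 1 whose letter is an accepting transition. The edges of $\mathcal N$ are those that occur in premises.

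**Proof of (a).** Follow the initial path. The relays ensure that all stamp-1 nodes get the same sign. Then advance one stamp at a time, first through stamp 6 and then along an accepting evolution. In each round, select the new active nodes before the new resting nodes. The sources of each required premise are then still selected, and they have the same sign. Finish by selecting $\mathsf{out}$.

**Proof of (b).** Fix a play. An *event* $u$ is a node together with a time $t(u)$ at which it fires. For each event, fix a premise that makes it fire. For each edge of this premise, the last earlier firing of its source is a *parent* of the event. The edge must survive from that firing until it is used, so:

> **(F)** If $v$ is a parent of $u$, then at every time in $[t(v),t(u)]$ the node of $v$ or the node of $u$ is selected.

In particular, $\mathsf c$ never fires. At the time of its later parent, neither $\mathsf c$ nor the node of the earlier parent would be selected.

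Let $u$ be an event in a tape cell. Following parents within that cell back to stamp 1 gives its *lineage* $u_1,\dots,u_j=u$. We call $j$ the *length* of $u$, and the sequence of nodes of the lineage its *history*. The stamp of $u_m$ is congruent to $m$ modulo 6.

*Claim 1. If $u'$ is an event in the same cell and $t(u_m)\le t(u')\le t(u)$, then the history of $u'$ is a prefix of the history of $u$, of length at least $m$.*

Let $t_0\le t(u')$ be the last time at which the cell's stamp-1 node is selected. Both lineages span the interval $[t_0,t(u')]$. By (F), the nodes selected in this cell during the interval form a walk along either history. The walk starts at the first position and moves at most one position per step.

Delete repetitions and immediate returns from the walk. The resulting reduced walk is unique, and the stamps ensure that prefixes of histories are already reduced. Read along the lineage of $u'$, it is the whole history of $u'$. Read along that of $u$, it is a prefix of length at least $m$. This proves the claim.

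*Claim 2. Let $u$ be an active event of length $j\ge7$ in cell $C$. Let $v$ be its parent in a neighboring cell $D$, and let $u'$ be the parent of $v$ in $C$. Then $u'$ and $u_{j-2}$ have the same history.*

Modulo 6, the stamps of $u',v,u$ are $j-2,j-1,j$. Suppose that $t(u')\le t(u_{j-5})$, and consider
$$J=[t(u_{j-5}),t(u_{j-4})]\subseteq[t(u'),t(u)].$$
During $J$, cell $C$ selects only the nodes of $u_{j-5}$ and $u_{j-4}$. Their stamps differ from those of $u'$ and $u$. Applying (F) to $u',v$ and to $v,u$ shows that the node of $v$ is selected throughout $J$.

The active event $u_{j-4}$ has a parent $v_0$ in $D$. Its stamp is congruent to $j-5$, so its node is not selected during $J$. Hence $t(v_0)<t(u_{j-5})$. At time $t(u_{j-5})$, neither the node of $v_0$ nor that of $u_{j-4}$ is selected, contradicting (F).

Therefore $t(u_{j-5})<t(u')<t(u)$. By Claim 1, the history of $u'$ is a prefix of that of $u$, of length between $j-5$ and $j$. Its stamp forces the length to be $j-2$. This proves the claim.

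For an active event $u$ of length $j$ and a neighboring cell $D$, define a word $\mathrm{tr}_D(u)$ of length $j$. If $u_m$ is active, the $m$th letter is the letter of $u_m$. If $u_m$ is resting, it is the letter that $u_{m+1}$ records for $D$.

*Claim 3. If an active event $u$ in $C$ has a parent $v$ in a neighboring tape cell $D$, then $\mathrm{tr}_C(v)$ is $\mathrm{tr}_D(u)$ without its last letter.*

Use induction on $t(u)$, and let $j$ be the length of $u$. If $j\le6$, then $v$ has the nonrecurring stamp $j-1$, and so has length $j-1$. Both words are read off the initial array, and the claim holds.

If $j\ge7$, take $u'$ as in Claim 2. By induction, $\mathrm{tr}_C(v)$ is $\mathrm{tr}_D(u')$ followed by the letter of $v$. By Claim 2, $\mathrm{tr}_D(u')$ consists of the first $j-2$ letters of $\mathrm{tr}_D(u)$. The next letter of $\mathrm{tr}_D(u)$ is the one that $u$ records for $D$, which is the letter of $v$. This proves the claim.

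Now suppose that $\mathsf{out}$ fires at time $t$. Its parent is an accepting event $v_1$ in cell 1, of some length $j\le t$. Let $v_{i+1}$ be the parent of $v_i$ in cell $i+1$, for as long as there is one. By Claim 3, $v_i$ has length $j-i+1$.

Write the letters of the history of $v_i$ in column $i$, in rows $1,\dots,j-i+1$. Claim 3 shows that each active node after row 1 records the actual entries of the neighboring columns in the preceding row. So this triangle agrees with the initial array in rows $1,\dots,6$ and obeys $\delta$ afterward. As $\delta$ has nonempty values, we can fill in the remaining entries row by row. The result is an evolution that accepts at step $j-6$. Hence $T\le t$. ∎

### 6.3 From Networks to Structures

**Levels.** Take $N$ copies of $\mathcal N$, called levels $1,\dots,N$. Level 0 is a cell with one node $\mathsf{out}_0$, which has the empty premise. Level $N+1$, the *last cell*, has one node $\mathsf{in}_{N+1}$. For $0\le r\le N$, add an edge $\mathsf{out}_r\to\mathsf{in}_{r+1}$ and let it form the only premise of $\mathsf{in}_{r+1}$.

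**Points.** A set $X$ of edges incident with a node $z$ is *closed* if it contains all edges leaving $z$ whenever it contains a premise of $z$. The *points* of a cell are the pairs $(z,X)$ with $z$ in the cell and $X$ closed, together with one *idle* point. We use the same name for a cell and its set of points.

The set $Q$ of all points has size $O(Nn)$. Let $q^*$ be the point $(\mathsf{in}_{N+1},\{e\})$, where $e$ is the edge entering the last cell.

For an endpoint $z$ of an edge $e$, define the *port*
$$[z,e]=\{(z,X)\in Q:e\in X\}.$$
If $e$ leads from a node $z$ of cell $D$ to a node $z'$ of cell $C$, where possibly $C=D$, put
$$E_e=(C\times D)\setminus([z',e]\times[z,e]).$$

**Labels.** Label the edges with a bounded number of labels, so that edges entering the same cell have different labels. Let $E_\ell$ be the union of the sets $E_e$ with label $\ell$.

Two more labels, 0 and 1, serve to address cells. Number the cells from 1. For $b\in\{0,1\}$, let $E_b$ be the union of the rectangles $C\times D$ in which $C$ has a number $i\ge2$ of parity $b$ and $D$ has number $\lfloor i/2\rfloor$.

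**Faces.** A *face* of a set $U$ is a subset with $k-1$ elements. We will assign a point $\mathrm{pt}(F)$ to each face. Each $k$-element subset will carry at most one *link* $(\ell,F,F')$. Here $F,F'$ must be distinct faces of that subset with $(\mathrm{pt}(F),\mathrm{pt}(F'))\in E_\ell$.

For a tuple of $k$ distinct elements, *face $i$* omits the $i$th element. The *diagram* of the tuple lists the points of its $k$ faces and its link, if any. An abstract diagram is *legal* if its link satisfies the condition above.

**Lemma 4.** *Given a nonempty $Q'\subseteq Q$, one can construct in polynomial time a set $U$ with $|U|>k$, together with points from $Q'$ and links, such that the following holds. For every $i$, any $k-1$ distinct elements placed at the positions other than $i$ can be completed to a tuple with any legal diagram over $Q'$ that gives face $i$ its actual point.*

*Proof.* Choose the points of the faces independently and uniformly. For each $k$-set, independently choose a uniform *proposal*: either no link, or a label with an ordered pair of distinct faces. There is a constant number $L$ of proposals. Keep a proposed link if it is legal.

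For each face $F$, we require that every choice of a proposal and of points for the other $k-1$ faces occurs at $F\cup\{y\}$ for some $y\notin F$. A given $y$ succeeds with probability $\pi=1/(L|Q'|^{k-1})$, independently for different $y$. The expected number of failed requirements is at most
$$|U|^{k-1}\pi^{-1}(1-\pi)^{|U|-k+1}.$$
This is less than 1 when $|U|$ is a sufficiently large constant multiple of $\pi^{-2}$.

After some choices are fixed, the conditional failure probability of a requirement is still an explicit product over $y$. So we can fix the choices one at a time, in polynomial time, keeping the conditional expectation below 1. ∎

**The structures.** Obtain $A$ from Lemma 4 with $Q'=Q$, and $B$ with $Q'=Q\setminus\{q^*\}$. In the following, $\bar p$ has length $k-2$. All relations are false on tuples with repetitions.

- $R_\ell(\bar p,x,y)$ holds if these elements carry the link $(\ell,\{\bar p,x\},\{\bar p,y\})$.
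- $\mathit{Root}(\bar p,x)$ holds if the point of this face lies in cell number 1.
- $\mathit{Src}(\bar p,x)$ holds if the point of this face is the non-idle point of level 0.

The map $\mathrm{pt}$ is not part of the structures. The signature depends only on $k$ and $M$.

### 6.4 Constructing Separators

Name the $k$ variables $\bar p,x,y$. A formula $\theta(\bar p,x)$ *defines* $S\subseteq Q$ if it holds of a face of $A$ exactly when the point of that face lies in $S$. We write $\theta(\bar p,y)$ for the result of exchanging $x$ and $y$ throughout.

Set $\alpha_1=\mathit{Root}$ and, for $i\ge2$,
$$\alpha_i(\bar p,x)=\exists y\,\big(R_{i\bmod2}(\bar p,x,y)\wedge\alpha_{\lfloor i/2\rfloor}(\bar p,y)\big).$$
By Lemma 4, $\alpha_i$ defines cell number $i$. It has size $O(\log(Nn))$. We write $\alpha_C$ for the formula defining cell $C$.

Let $I$ be a nonempty set of edges entering a node of $C$, and let $\ell(e)$ denote the label of $e$. Put
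$$\gamma_I=\Big(\alpha_C(\bar p,x)\wedge\bigvee_{e\in I}R_{\ell(e)}(\bar p,x,y)\Big)\vee\big(\neg\alpha_C(\bar p,x)\wedge x=y\big),$$
$$\Diamond_I\theta=\exists y\,\big(\gamma_I\wedge\theta(\bar p,y)\big).$$
This uses $\theta$ once, and it leaves the defined set unchanged outside $C$.

A set $S$ *holds $z$ positively* if its intersection with the cell of $z$ is $\{(z,X)\in Q:I_0\subseteq X\}$ for some premise $I_0$ of $z$. This intersection is nonempty and lies in the port of every edge leaving $z$. The set holds $z$ *negatively* if its complement holds $z$ positively. We use the same words for a formula defining $S$.

Suppose the edges of $I$ enter $z'$ and $\theta$ holds all their sources positively. By Lemma 4 and the definition of $E_e$,
$$\Diamond_I\theta\quad\text{defines}\quad C\setminus\bigcap_{e\in I}[z',e]\quad\text{on }C. \tag{1}$$
If $I$ is a premise, then $\Diamond_I\theta$ holds $z'$ negatively. Dually, $\neg\Diamond_I\neg$ turns negative sources into a positive target. So each step of a clean run adds $O(\log(Nn))$ to the size of the formula.

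The atom $\mathit{Src}$ holds $\mathsf{out}_0$ positively. If $T$ is finite, follow the run of Lemma 3(a) through every level, and negate at the end if necessary. The resulting formula $\theta$ defines $\{q^*\}$ on the last cell $C$. Thus
$$\exists\bar p\,\exists x\,(\alpha_C\wedge\theta)$$
is true in $A$. In $B$ the address formulas still define the cells, and no $\Diamond_I$ reads $q^*$ from a different point. So $\theta$ has the same values at the remaining points, and the sentence is false. This proves part 2 of Theorem 2.

For part 1, use the collision. From a formula holding $\mathsf{in}$, obtain formulas $\theta_{\mathsf a},\theta_{\mathsf b}$ that hold $\mathsf a,\mathsf b$ positively. By (1),
$$\neg\Diamond_{\{\mathsf a\to\mathsf c\}}\theta_{\mathsf a}\ \wedge\ \neg\Diamond_{\{\mathsf b\to\mathsf c\}}\theta_{\mathsf b}$$
holds $\mathsf c$ positively. Continue to $\mathsf{out}$, and repeat at every level. This gives a separator whatever $T$ is.

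### 6.5 Ruling Out Smaller Separators

Let $\varphi$ be a quantified formula whose root binds $x_i$. It *has table* $S\subseteq Q$ if the following hold in both $A$ and $B$.

- When the other $k-1$ variables have distinct values, $\varphi$ is true exactly when the point of their face lies in $S$.
- Otherwise its truth value depends only on their equality pattern, in the same way in both structures.

A table is *blank* on a cell if it contains all or none of the cell's points.

Let $Z_1,\dots,Z_t$ be a play of $\mathcal N$ that always selects $\mathsf{in}$, and regard it as a play on level $r$. The *view* of a point $(z,X)$ with $z\in Z_t$ is $X\cap P_{t-1}$. Every other point has view $\varnothing$. A table is *explained on level $r$ at time $t$* if, for some such play, membership depends only on the view within each cell of level $r$, except possibly the cell of $\mathsf{in}_r$.

**Lemma 5.** *Let $\varphi$ be a quantified formula of rank $r\le N$ and quantifier depth $d<T$. Then $\varphi$ has a table that is blank on all levels above $r$ and is explained on level $r$ at some time at most $d+1$. This remains true if each cell is given its own $(k-1)$-ary predicate.*

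*Proof.* We use induction on $\varphi$. The conclusion is preserved by complementing the table, so assume $\varphi=\exists x_i\,\psi$.

At most one child has rank $r$. If there is one, call it *heavy*. Let it bind $x_j$, and let its table $S$ be explained at time $t\le d$. If there is none, take $S=\varnothing$, $t=1$ and $Z_1=\{\mathsf{in}\}$. By Lemma 3(b), $\mathsf{out}$ does not fire at time $t$.

All other children, and all predicates of faces, are blank on levels $r$ and above. The heavy child is a single occurrence, so $\psi$ consults $S$ at face $j$ only.

*Step 1: $\varphi$ has a table.* Suppose the variables other than $x_i$ form a face with point $q$. If $x_i$ repeats one of their values, the truth of $\psi$ is determined by $q$ and the equality pattern. If $x_i$ is new, it is determined by the diagram. By Lemma 4, all legal diagrams with point $q$ at face $i$ occur. So the truth of $\varphi$ in $A$ depends only on $q$. Call the resulting set $S'$.

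Every child is blank on the last cell. Replacing $q^*$ in a diagram by that cell's idle point therefore preserves the truth of $\psi$, and it also preserves legality. Hence $B$ gives the same answer at every $q\ne q^*$.

Now suppose the other variables take at most $k-2$ values. After $x_i$ is chosen, all link atoms are false and the values contain at most one face. By Lemma 4, such a face can have any point available in the structure. Again $q^*$ behaves like the idle point. So the truth of $\varphi$ depends only on the equality pattern, and $S'$ is a table.

*Step 2: the shape of $S'$.* Let $C$ be a cell of level at least $r$, other than the cell of $\mathsf{in}_r$. Call the four sets
$$\varnothing,\qquad C,\qquad C\cap S,\qquad C\setminus S$$
*old*. We express $S'\cap C$ as a union over the kinds of witness for $x_i$.

A witness that repeats a value contributes an old set. So does a diagram in which face $i$ has no link or has an address link. Indeed, once the other data are fixed, legality is the same for all $q\in C$, and $\psi$ depends on $q$ only through membership in $S$.

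In the remaining case, face $i$ is linked to a face $h$ through some $E_e$, in either direction. Let $z'$ be the endpoint of $e$ on the side of face $i$. Let $z$, in cell $D$, be the endpoint on the side of face $h$. By the choice of $C$, the level of $D$ is at least $r$. Fix the points of all other faces.

If $h$ is not the face read by a heavy child, we may give it the idle point of $D$, and the contribution is old. Otherwise $\psi$ is independent of $q\in C$. It asks that the point of face $h$ lie in a set
$$W\in\{\varnothing,\ D,\ D\cap S,\ D\setminus S\}.$$
The contribution is then $\varnothing$ or $C$, unless
$$\varnothing\ne W\subseteq[z,e]. \tag{2}$$
In that case it is $C\setminus[z',e]$. Taking complements, we conclude that $C\setminus S'$ is the intersection of an old set with zero or more ports $[z',e]$, each arising from an instance of (2).

*Step 3: condition (2) implies $e\in P_t$.* Note that $W$ omits the idle point. So $D$ cannot lie above level $r$, where $S$ is blank. If $D$ is the cell of $\mathsf{in}_r$, then $e$ leaves $\mathsf{in}_r$ and belongs to $P_t$.

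Otherwise $W$ is a union of view classes. Choose $(z,X)\in W$. Its view is nonempty, because $W$ omits the idle point. Hence $z\in Z_t$.

Let $X_0$ be the least closed set containing $X\cap P_{t-1}$. Since $X_0\subseteq X$, the point $(z,X_0)$ has the same view. It therefore lies in $W$, and so $e\in X_0$. Thus either $e\in P_{t-1}$, or $z$ fires at time $t$ and $e$ leaves $z$. In the second case $z\ne\mathsf{out}_r$, so $e$ is an edge of the copy of $\mathcal N$. In both cases $e\in P_t$.

*Step 4: extending the play.* Edges of $P_t$ have both endpoints in level $r$. So above level $r$ no ports occur in Step 2, and $S'$ is blank there.

Put $\mathsf{in}$ in $Z_{t+1}$. For each other cell $C$ of level $r$, consider the ports in the expression for $C\setminus S'$.

- If they belong to two different nodes, then $C\setminus S'$ is empty, and any selection will do.
- If there are no ports, keep the selection of $Z_t$ in this cell.
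- If there are ports and all belong to one node $z'$, select $z'$.

If a node lies in $Z_t$, all its incident edges in $P_{t-1}$ remain in $P_t$. So when a node stays selected, the new view determines the old one. This settles the second case.

In the third case, the new view determines membership in the ports, because their edges lie in $P_t$. On points of $z'$ it also determines the old view, which is empty if $z'\notin Z_t$. Hence it determines membership in $C\setminus S'$. So $S'$ is explained at time $t+1\le d+1$. ∎

We can now prove part 3 of Theorem 2. A sentence with fewer than $\min(T,2^N)$ quantifiers is a Boolean combination of quantified sentences of rank at most $N$ and depth less than $T$. By Lemma 5 each of these has a table, and so has the same truth value in $A$ and $B$. The sentence is therefore not a separator. This completes the proof of Theorem 2. ∎

### 6.6 Hardness of Exact and Approximate Learning

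**Theorem 6.** *For every $k\ge2$ there is a signature of arity $k$ over which the following hold, even for one positive and one negative structure that are promised to be $\mathsf{FO}(k)$-separable.*

*(a) Problem 1 is PSPACE-complete. For every fixed $d\ge1$, it is PSPACE-hard to distinguish $\mathrm{sep}_k\le s$ from $\mathrm{sep}_k>2^{(\log s)^d}$.*

*(b) For every fixed $0<\varepsilon<1$ and with $s$ in unary, it is NP-hard to distinguish $\mathrm{sep}_k\le s$ from $\mathrm{sep}_k>2^{s^{1-\varepsilon}}$.*

*Proof.* We may pad the inputs so that $n$ is sufficiently large.

(a) Take a machine for a PSPACE-complete language. An accepted input has $T\le2^{an}$ for a constant $a$. Apply Theorem 2 with $N=n^{\lceil d\rceil+1}$, and set $s=\lceil cNn2^{an}\log(Nn)\rceil$. Then $\log s=O(n)$. Accepted inputs give $\mathrm{sep}_k\le s$. Rejected inputs give $\mathrm{sep}_k\ge2^N>2^{(\log s)^d}$. Membership in PSPACE is Theorem 1.

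(b) Take a machine for padded SAT with $T\le n^a$ on satisfiable inputs. Set $N=n^b$ and $s=\lceil cNn^{a+1}\log(Nn)\rceil$. For a large enough constant $b$ we have $s^{1-\varepsilon}<N$, and Theorem 2 gives the gap.

The union of the two signatures serves for both parts. ∎

**Corollary 7.** *Fix $k\ge2$ and the signature of Theorem 6, and require outputs to be $\mathsf{FO}(k)$ sentences written as trees.*

*(a) Unless P = NP, no algorithm outputs a separator for every separable pair in time polynomial in the input size and $\mathrm{sep}_k$.*

*(b) Unless NP = RP, there is no PAC learner for $\mathsf{FO}(k)$ that runs in time polynomial in the sizes of the target and the examples, even for error and failure probability $1/3$.*

*Proof.* Use the reduction in Theorem 6(b). Run the algorithm for the polynomial time allowed by a target of size $s$, and accept if it outputs a separator. For (b), supply examples drawn uniformly from $\{A,B\}$, so that a hypothesis with error at most $1/3$ is a separator.

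On satisfiable inputs this succeeds, with probability at least $2/3$ in case (b). On large unsatisfiable inputs it cannot succeed, since writing a separator takes at least $2^N$ steps. ∎

## 7 Further Results and Discussion

### 7.1 Compiling a Grammar into Examples

Apply Theorem 2 to the nondeterministic procedure of §5.

**Corollary 8.** *Fix $k\ge2$. Given a sample, a regular tree grammar $G$ over $\mathsf{FO}(k)$, a bound $s$ in binary and $N$ in unary, one can compute in polynomial time a separable pair $A,B$, over a fixed signature of arity $k$, with the following property. If $G$ generates a separator of size at most $s$ for the sample, then $\mathrm{sep}_k(A,B)\le s\cdot\mathrm{poly}$, where the polynomial is in the input length. Otherwise $\mathrm{sep}_k(A,B)\ge2^N$.*

So once size is bounded, exact learning with a grammar reduces to very approximate learning without one.

### 7.2 Modal Logic

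**Theorem 9.** *Theorem 6 and Corollary 7 also hold for separating two states of a Kripke structure in multi-modal logic, when the set of modalities is part of the input.*

*Proof.* The procedure of §5 applies with sets of states as values.

For hardness, take $A$ with $k=2$. Give it the proposition $\mathit{Src}$ and, for each set $I$ in §6.4, the accessibility relation defined by $\gamma_I$. There are $O(Nn)$ such relations. Choose two elements whose points are $q^*$ and the idle point of the last cell.

The formulas $\theta$ built in §6.4 are modal formulas that separate these elements. When $T$ is finite, we obtain one of size $O(NnT)$.

Conversely, a formula with $m$ modal operators translates into an $\mathsf{FO}(2)$ formula with $m$ quantifiers, using cell predicates in place of the formulas $\alpha_C$. If $m<\min(T,2^N)$, Lemma 5 shows that it is constant on the last cell. The proofs in §6.6 now apply unchanged. ∎

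This covers concepts of the description logic $\mathcal{ALC}$, evaluated in finite interpretations. It also covers Hennessy–Milner logic, after replacing $\mathit{Src}$ by an action with self-loops.

### 7.3 Games and Open Problems

Theorem 2 bounds size from above and the number of quantifiers from below. So the hardness results hold for either measure.

These measures are characterized by formula size games [1] and by the games of Carmosino et al. [5], just as quantifier depth is characterized by pebble games. For fixed $k$, pebble games can be solved in polynomial time. Unless P = PSPACE, no game solvable in polynomial time determines separator size, even up to a quasi-polynomial.

Our structures have arity $k$, and we do not know whether the results hold on graphs. The proof also does not cover counting quantifiers, which can exploit the numbers of witnesses in Lemma 4.

## 8 Related Work

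*Learning Logical Formulas.* The framework is that of Krogmeier and Madhusudan [17], who later extended their automata method to other languages [18]. Our upper bound explores the same semantic values without storing the automaton. Grohe [12] proved that $k$-variable equivalence is P-complete. Koenig et al. [16] study separators with bounded quantifier prefixes through SAT.

*Smallest Separators.* The closest hardness result is that of Martens and Groote [20], who showed that minimizing distinguishing Hennessy–Milner formulas is NP-hard. NP-completeness for unary size bounds is known for $\mathcal{ALC}$ [11] and for temporal logics [4]. Theorem 9 determines the complexity of the modal problem for binary bounds, and adds an exponential gap for unary bounds.

*Formula Size.* Exponential lower bounds on separators are due to Figueira and Gorín [10] for modal logic, and to Vinall-Smeeth [24] for $\mathsf{FO}(k)$ with $k\ge3$ over $k$-ary structures. Grohe and Schweikardt [13] prove size bounds on linear orders. What is new in Theorem 2 is that an arbitrary computation controls the size.

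*Hardness of Learning.* Corollary 7 uses the consistency argument of Pitt and Valiant [22]. Pitt and Warmuth [23] ruled out polynomial approximation of smallest consistent automata, unless P = NP. Kearns and Valiant [15] proved hardness of learning Boolean formulas for any efficiently evaluable representation, under cryptographic assumptions. Our result fixes the representation and assumes only NP ≠ RP. Corollary 7(a) is analogous to the non-automatability of resolution [2].

*Tools.* Lemma 4 is a derandomized version of Fagin's extension axioms [9]. On our structures a quantifier keeps one face and replaces the others, much as in the one-dimensional fragment [14]. Using Strahler numbers to bound tree size is familiar from proof complexity [8]. Cyclic stamps are a classical device for synchronizing cellular automata [21], and the network game was suggested by PSPACE-hardness for immediate observation nets [7].

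## 9 Conclusion

For every $k\ge2$, over a suitable signature of arity $k$, the smallest separator problem for $\mathsf{FO}(k)$ is PSPACE-complete. It remains so with no grammar, two examples, and quasi-polynomial slack. Learners that guarantee small formulas efficiently will therefore need restrictions on the examples, or a different representation of their output. Finding the classes of structures on which near-smallest separators can be computed efficiently is a natural next step.
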